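\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times,bm,amsmath,amssymb}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\done}{\hfill$\square$}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\begin{center}
{\LARGE\bf A direct proof that the quantum restricted\\[3pt] Boltzmann machine is universal}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
The 2-local quantum restricted Boltzmann machine (2L-QRBM) of Wu, Wei, Qin, Wen and Gao is a neural-network ansatz whose visible qubits interact through $XX$, $YY$ and $ZZ$ couplings. Their main theorem says that it approximates the output of every quantum circuit, and their argument passes through adiabatic universality and two rounds of perturbation gadgets. We give a short proof that uses neither. The key observation is that the entangling gate $(Z_1+iY_2)/\sqrt2$ is a sum of one-qubit operators, so that a Feynman clock can apply it with the couplings the machine already has. The resulting machine has one hidden node, linearly many visible nodes and explicit, polynomially bounded parameters. The only results quoted in the proof are two textbook gate decompositions. A separate argument shows that the auxiliary visible qubits can be dispensed with if more hidden nodes are allowed.
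\end{quote}

Restricted Boltzmann machines describe many wave functions of physical interest compactly \cite{CT}. Under standard complexity assumptions, however, they cannot efficiently represent all outputs of polynomial-size quantum circuits, whereas deep Boltzmann machines can \cite{GD}. Wu et al.\ \cite{Wu} proposed a quantum machine with a single hidden layer, the 2L-QRBM, and stated that it is universal.

Their argument is a chain of four reductions. The circuit is encoded in the ground state of a 3-local Hamiltonian \cite{Ah}. Third-order gadgets make that Hamiltonian 2-local \cite{KKR}. Further gadgets, modelled on those of Biamonte and Love \cite{BL}, remove mixed couplings such as $X\otimes Y$. Finally, imaginary-time evolution extracts the ground state. The last step needs control of the spectral gap and of the initial overlap after all the reductions.

There are also routes to 2-local Hamiltonians that avoid higher-order gadgets. Kempe, Kitaev and Regev \cite[Section 5]{KKR} pad each controlled-phase gate with $Z$ gates and apply a projection lemma repeatedly. Nagaj \cite{Na} uses a branching ``railroad switch'' clock. Closest in the type of interaction is the construction of Lloyd and Terhal \cite{LT}. It obtains $ZZ$ and $XX+YY$ couplings from a dual-rail encoding, a space-time clock with switches, and first-order perturbation theory. In each case a two-qubit gate requires a mechanism of its own.

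In this paper we choose the gates so that no such mechanism is needed. Every gate costs one clock qubit and at most two Pauli terms, and the analysis consists of a telescoping sum, a completed square and two scalar inequalities. We are not aware of an earlier use of this gate set for this purpose. The clock itself is assembled from known ideas. The unary clock is Kitaev's version of Feynman's construction \cite{KSV}. Advancing it by single-qubit flips under a heavy penalty is due to Kempe and Regev \cite{KR}, and our completed square is a form of the projection lemma of \cite{KKR}. Putting extra weight on the final time appears in \cite{MMC,BC,CLN}, and choosing gates to restrict the Pauli terms of a Hamiltonian appears in \cite{BL}.

\section*{Results}

\noindent\textbf{The 2L-QRBM.}
Write $X_j,Y_j,Z_j$ for the Pauli operators on the $N$ visible qubits, $Z^h_p$ for Pauli $Z$ on the $p$-th of the $M$ hidden qubits, and $\ket\pm=(\ket0\pm\ket1)/\sqrt2$. The machine of \cite{Wu} has real parameters $\bm\theta=(b,m,W,K)$ and Hamiltonian
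\begin{equation}\label{model}
\mathcal H_{RBM}(\bm\theta)=\sum_{P\in\{X,Y,Z\}}\Big(\sum_j b^P_jP_j+\sum_{j<k}K^P_{jk}P_jP_k\Big)+\sum_p m_pZ^h_p+\sum_{j,p}W_{jp}Z_jZ^h_p .
\end{equation}
Its \emph{trial state} $\ket{\Psi_v(\bm\theta)}$ is the normalization of
\begin{equation}\label{trial}
\bra+_h^{\otimes M}\,e^{\mathcal H_{RBM}(\bm\theta)}\,\ket+^{\otimes(N+M)} .
\end{equation}
Adding a real constant to the Hamiltonian does not change the trial state.

Call an operator on the visible qubits \emph{admissible} if it is a real linear combination of $I$, one-qubit Pauli operators and the couplings $X_jX_k$, $Y_jY_k$, $Z_jZ_k$. Setting $m=W=0$ shows that, for every admissible $A$, the normalization of $e^{-A}\ket+^{\otimes N}$ is a trial state with $M=1$.

\head{Universality of the 2L-QRBM.}

\head{Theorem 1.} \emph{Let $\ket\alpha$ be the output of a circuit of $g$ arbitrary one- and two-qubit gates applied to $\ket0^{\otimes n}$, and let $0<\epsilon\le1$.}

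\emph{(a) There is a 2L-QRBM with $M=1$ and $N=n+L$, where $L=\mathcal O(n+g)$, whose parameters have modulus $\mathcal O(L^9/\epsilon^{12})$ and whose trial state satisfies}
\[
\big\|\ket{\Psi_v(\bm\theta)}-\ket\alpha\otimes\ket-^{\otimes L}\big\|\le\epsilon .
\]

\emph{(b) There is also a 2L-QRBM with $N=n$ and some finite $M$ whose trial state is within $\epsilon$ of $\ket\alpha$, up to a global phase.}

\medskip
Part (a) is the main theorem of \cite{Wu} in the sense in which it is argued there, with the costs made explicit. That argument also takes $M=1$ and adds auxiliary visible qubits, for the clock and for the gadgets. Here the auxiliary qubits end in a fixed product state, so they can be discarded without postselection. The wording of the theorem in \cite{Wu} does not mention auxiliary qubits, and we include part (b) to cover the literal reading as well. Its proof is independent, and it has no counterpart in the argument of \cite{Wu}.

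Part (a) follows from Theorems 2--4 in Methods. Theorem 2 rewrites the circuit with gates whose clock transitions are admissible. Theorem 3 uses them to build an admissible $A$ that is small on the space of computation histories and large away from it. Theorem 4 shows that $e^{-A}$ is then close to the projector onto that space. The input $\ket+^{\otimes N}$ is exactly the time-zero configuration of the circuit. Its projection is therefore the desired history, which we weight so that it is concentrated on the final time.

\section*{Discussion}

Two things make the proof short. First, flipping a clock qubit can be done by $Z$ or by $Y$, and the two matrix elements differ by a factor $i$. The two operators can be coupled to \emph{different} data qubits, and this already applies an entangling unitary. Second, we never have to identify a ground state. The initial vector selects the correct history, so there is no input penalty, and the relevant overlap is computed exactly.

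In part (a) the hidden node is decoupled. In \cite{Wu}, too, its only role is to supply a scalar factor, which normalization removes. In part (b) the situation is reversed: the visible couplings $K$ vanish and the hidden nodes do the work. We claim no efficiency for (b), and neither part concerns the cost of training.

One cannot require $N=n$ and $M=1$ together. The trial states, with all their global phases, would then be the image of $\mathbb R^{\mathcal O(n^2)}$ under a map that is definable in the real exponential field, by the spectral theorem. That structure is o-minimal \cite{Wi}, so neither definable maps nor closure increase dimension \cite[Chapter 4]{vdD}. For large $n$ the trial states are therefore not dense in the unit sphere, although every state is the output of some circuit. This remark is not used below.

\section*{Methods}

\noindent\textbf{Review of gate decompositions.}
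We quote two standard exact decompositions \cite{Ba}. Every one-qubit unitary has the form $e^{i\vartheta_0}e^{i\vartheta_1Z}e^{i\vartheta_2Y}e^{i\vartheta_3Z}$. Every two-qubit unitary is a product of a bounded number of one-qubit gates and CNOT gates, or equivalently of one-qubit gates and controlled-$Z$ gates.

\head{Split gates.}
A \emph{split gate} is an operator
\[
U=\cos\vartheta\,P+i\sin\vartheta\,Q,\qquad P\in\{I,Z_1,\dots,Z_n\},\quad Q\in\{I,Y_1,\dots,Y_n\},\quad PQ=QP,
\]
with $\vartheta$ real. It is unitary because $P$ and $Q$ are commuting Hermitian operators that square to $I$.

\head{Theorem 2.} \emph{For every split gate $U$, the operator $U\otimes\ket-\bra++U^\dagger\otimes\ket+\bra-$ on $n+1$ qubits is admissible. Moreover, $\ket\alpha=U_L\cdots U_1\ket+^{\otimes n}$ for some split gates $U_1,\dots,U_L$ with $1\le L=\mathcal O(n+g)$.}

\head{Proof.}
Since $Z=\ket-\bra++\ket+\bra-$ and $Y=-i\ket-\bra++i\ket+\bra-$, we have
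\begin{equation}\label{key}
U\otimes\ket-\bra++U^\dagger\otimes\ket+\bra-\;=\;\cos\vartheta\;P\otimes Z-\sin\vartheta\;Q\otimes Y ,
\end{equation}
which is admissible.

The gates $e^{i\vartheta}I$, $e^{i\vartheta Y_j}$ and $ie^{-i\vartheta Z_j}=\sin\vartheta\,Z_j+i\cos\vartheta\,I$ are split. Hence every one-qubit gate is a product of four split gates. For $j\ne k$, the split gate
\[
(Z_j+iY_k)/\sqrt2=Z_j\,e^{i\pi Z_jY_k/4}
\]
equals $e^{i\pi Z_jZ_k/4}$ up to one-qubit gates on either side. So does the controlled-$Z$ gate $e^{i\pi(I-Z_j)(I-Z_k)/4}$. Now put $n$ Hadamard gates in front of the circuit and rewrite each gate.\done

\head{The clock.}
Add $L$ visible qubits, numbered $n+1,\dots,n+L$, and put $\ket{c_t}=\ket-^{\otimes t}\ket+^{\otimes(L-t)}$ for $0\le t\le L$. A vector is \emph{legal} if it has the form $x=\sum_{t=0}^L x_t\otimes\ket{c_t}$. Fix $0<r\le1$. The \emph{history} of an $n$-qubit vector $\xi$ is
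\begin{equation}\label{hist}
\eta(\xi)=r\sum_{t=0}^{L-1}U_t\cdots U_1\xi\otimes\ket{c_t}\;+\;U_L\cdots U_1\xi\otimes\ket{c_L}.
\end{equation}
Let $\Omega$ be the orthogonal projector onto the linear space of all histories.

\head{Theorem 3.} \emph{For every $0<\delta\le1$ there is an admissible $A$, whose non-identity Pauli coefficients are $\mathcal O(L^6/\delta^6)$, such that}
\begin{equation}\label{two}
\Omega A\Omega=\delta^2\,\Omega\qquad\text{and}\qquad A\ge\delta^{-2}(I-\Omega).
\end{equation}

\noindent\textbf{Proof.}
Let $q_t=(I-X_{n+t})/2$ be the projector onto $\ket-$ on the $t$-th clock qubit, and let $F_t$ be the operator \eqref{key} for $U_t$ and that qubit. Put $w_t=1$ for $t<L$, $w_L=r$ and $\kappa=3L^3/\delta^3$. Define
\begin{gather*}
C=\sum_{t=1}^{L-1}(I-q_t)\,q_{t+1},\qquad V=I+q_1-(2-r^2)\,q_L-\sum_{t=1}^Lw_tF_t,\\
A=\delta^{-2}(L^2V+C)+\kappa^2C+\delta^2I .
\end{gather*}
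These operators are admissible, the coefficients of $A$ are as stated, and $\|V\|\le L+2\le3L$. The operator $C$ counts the occurrences of $\ket+\ket-$ along the clock. It thus vanishes on legal vectors and is at least $I$ on their orthogonal complement.

Flipping clock qubit $t$ connects two legal clock states only if they are $\ket{c_{t-1}}$ and $\ket{c_t}$. For legal $x$ this gives
\begin{align*}
\bra xV\ket x&=\|x_0\|^2+2\sum_{0<t<L}\|x_t\|^2+r^2\|x_L\|^2-2\sum_{t=1}^Lw_t\,\mathrm{Re}\,\bra{x_t}U_t\ket{x_{t-1}}\\
&=\sum_{t=1}^L\|d_t\|^2,\qquad\text{where } d_t=w_tx_t-U_tx_{t-1}.
\end{align*}
For a history all $d_t$ vanish. Hence $\Omega V\Omega=0$, which proves the first half of \eqref{two}.

For any legal $x$, subtract the history that has the same last component. The difference $z$ has the same vectors $d_t$, and $z_L=0$. From $\|z_{t-1}\|\le\|z_t\|+\|d_t\|$ we get $\|z_t\|\le\sum_s\|d_s\|$. By Cauchy--Schwarz,
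\begin{equation}\label{gap}
\|(I-\Omega)x\|^2\le\|z\|^2\le L^2\bra xV\ket x .
\end{equation}

Finally, write an arbitrary unit vector as $\psi=x+y$, with $x$ legal and $y$ orthogonal to all legal vectors. Then $\bra\psi C\ket\psi\ge\|y\|^2$ and
\[
\bra\psi V\ket\psi=\bra xV\ket x+\bra xV\ket y+\bra yV\ket\psi\ge\bra xV\ket x-6L\|y\|.
\]
Using \eqref{gap} and $6L^3\delta^{-2}=2\kappa\delta$, we conclude that
\[
\bra\psi A\ket\psi\ge\delta^{-2}\big(\|(I-\Omega)x\|^2+\|y\|^2\big)+\big(\kappa\|y\|-\delta\big)^2\ge\delta^{-2}\|(I-\Omega)\psi\|^2 .
\]
This is the second half of \eqref{two}.\done

\head{Theorem 4.} \emph{If a Hermitian $A$ and an orthogonal projector $\Omega$ satisfy \eqref{two}, then $\|e^{-A}-\Omega\|\le2\delta$.}

\head{Proof.}
We have $A\ge0$, and for real $s\ge0$ we have $(1-e^{-s})^2\le s$ and $se^{-2s}\le1$. Therefore
\begin{align*}
\|(e^{-A}-I)\Omega\|^2&=\|\Omega(I-e^{-A})^2\Omega\|\le\|\Omega A\Omega\|\le\delta^2,\\
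\|e^{-A}(I-\Omega)\|^2&=\|e^{-A}(I-\Omega)e^{-A}\|\le\delta^2\|Ae^{-2A}\|\le\delta^2 .
\end{align*}
The two operators on the left add up to $e^{-A}-\Omega$.\done

\head{Proof of Theorem 1(a).}
Take the gates of Theorem 2 and the operator $A$ of Theorem 3, with $r=\epsilon/(4\sqrt L)$ and $\delta=\epsilon r/16$. The parameters are then $\mathcal O(L^9/\epsilon^{12})$. Let $\xi_0=\ket+^{\otimes n}$, so that $\ket+^{\otimes N}=\xi_0\otimes\ket{c_0}$. By \eqref{hist}, the inner products of $\eta(\xi)$ with $\ket+^{\otimes N}$ and with $\eta(\xi_0)$ are $r\langle\xi|\xi_0\rangle$ and $(1+Lr^2)\langle\xi|\xi_0\rangle$, respectively. Hence
\[
\eta(\xi_0)=\frac{1+Lr^2}{r}\,\Omega\ket+^{\otimes N}.
\]
Also $\|\eta(\xi_0)-\ket\alpha\ket{c_L}\|=r\sqrt L$. Put $\Phi=\frac{1+Lr^2}{r}e^{-A}\ket+^{\otimes N}$. Since $1+Lr^2\le2$, Theorem 4 gives
\[
\big\|\Phi-\ket\alpha\ket-^{\otimes L}\big\|\le\frac{4\delta}{r}+r\sqrt L=\frac\epsilon2 .
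\]
Normalizing $\Phi$ moves it by $|1-\|\Phi\||\le\epsilon/2$, and the result is a trial state.\done

\head{Dispensing with the auxiliary qubits.}
Part (a) is now proved, and what follows concerns only part (b). We use one hidden node for each term in an expansion of the target, as in the approximation theorems for classical machines with real or complex weights \cite{LB,Cl}. Our weights are real, so the complex phases must come from the $Y$ fields.

\head{Proof of Theorem 1(b).}
For $n=1$ every Hermitian operator is admissible. As $a\to\infty$, the normalization of $e^{a\ket\beta\bra\beta}\ket+$ tends to $\ket\beta$ up to a phase whenever $\langle\beta|+\rangle\ne0$, and such states $\ket\beta$ are dense.

Let $n\ge2$. Expand $\ket\alpha=\sum_{S\subseteq\{1,\dots,n\}}\alpha_SZ_S\ket+^{\otimes n}$, where $Z_S=\prod_{j\in S}Z_j$. Fix the global phase so that $\alpha_\emptyset\ge0$, and choose signs $s_j=\pm1$ with $s_j\,\mathrm{Im}\,\alpha_{\{j\}}\ge0$.

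\emph{One qubit.} For $k\in\mathbb Z$ and $u\in\mathbb R$, put $B_j(k,u)=-aX_j+a^3kZ_j+2ae^{-a}(uZ_j-s_jY_j)$. Then
\begin{equation}\label{lim}
\phi_j(k,u):=\lim_{a\to\infty}e^{-a^3|k|}e^{B_j(k,u)}\ket+=
\begin{cases}\ket0/\sqrt2,&k>0,\\ \ket1/\sqrt2,&k<0,\\ (u+is_j)\ket-,&k=0.\end{cases}
\end{equation}
To see this, use $e^B=\cosh\rho+(B/\rho)\sinh\rho$ with $\rho=\|B\|$. If $k\neq0$, then $\rho=a^3|k|+o(1)$ and $B/\rho\to\mathrm{sgn}(k)Z$. If $k=0$, then $\rho=a(1+\mathcal O(e^{-2a}))$. In that case the coefficient of $\ket+$ is $e^{-\rho}+(1-a/\rho)\sinh\rho\to0$, and that of $\ket-$ is $2ae^{-a}(u+is_j)\rho^{-1}\sinh\rho\to u+is_j$.

\emph{A cone containing the target.} Let $\bm u^0=(s_1,s_2,0,\dots,0)$. For $\bm k\in\mathbb Z^n$ and $\bm u\in\mathbb R^n$ define
\[
G(\bm k,\bm u)=\frac12\sum_{\sigma=\pm1}\bigotimes_{j=1}^n\phi_j(k_j,u_j+\sigma u^0_j).
\]
Since $(1+i)^2+(-1+i)^2=0$, we have $G(\bm0,\bm0)=0$. Let $T=\{j:k_j=0\}$. Then $G(\bm k,\bm u)=2^{-(n-|T|)/2}\,\gamma\,\ket-^{\otimes T}\otimes\ket x$ for a scalar $\gamma$, where $\ket x$ is a computational basis state of the other qubits that the signs of $\bm k$ select freely. As $\bm u$ varies, the values of $\gamma$ generate the following closed convex cones in $\mathbb C$.
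\begin{itemize}
\item For $T=\emptyset$, $\gamma=1$ generates $[0,\infty)$.
\item For $T=\{j\}$, $\gamma=u_j+is_j$ generates the half-plane $s_j\,\mathrm{Im}\,\gamma\ge0$.
\item For $T=\{j,l\}$, $\gamma=(u_j+is_j)(u_l+is_l)+u^0_ju^0_l$ generates $\mathbb C$. Indeed, $u_j=\pm u_l\to\infty$ gives the directions $\pm1$, and $u_l=0$, $u_j\to\pm\infty$ gives the directions $\pm i$.
\end{itemize}
Take $T=S$ if $|S|\le1$, and let $T$ be any two elements of $S$ otherwise. Expanding the qubits outside $T$ in the computational basis shows that $\alpha_SZ_S\ket+^{\otimes n}$ lies in the closed convex cone generated by the vectors $G(\bm k,\bm u)$. Hence so does $\ket\alpha$. It remains to approximate the normalization of a nonzero finite sum $\Gamma=\sum_{p=1}^R\mu_pG(\bm k^p,\bm u^p)$ with all $\mu_p>0$.

\emph{The machine.} Use hidden nodes $0,\dots,R$, and write $\sigma=Z^h_0$ and $h_p=(I-Z^h_p)/2$ for $1\le p\le R$. For $\lambda>0$ consider
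\[
\sum_{p=1}^Rh_p\big(\ln(\lambda\mu_p)-a^3\|\bm k^p\|_1\big)+\sum_{j=1}^nB_j\Big(\sum_{p=1}^Rh_pk_j^p,\ \sigma u_j^0+\sum_{p=1}^Rh_pu_j^p\Big).
\]
The arguments of $B_j$ enter linearly and only multiply $Z_j$, so this operator has the form \eqref{model} up to a constant. The vector \eqref{trial} is an average over the eigenvalues $\sigma=\pm1$ and $\bm h\in\{0,1\}^R$. By \eqref{lim}, the term of a given $\bm h$, averaged over $\sigma$, is
\[
\prod_p(\lambda\mu_p)^{h_p}\;e^{-a^3D(\bm h)}\Big[G\Big(\sum_ph_p\bm k^p,\sum_ph_p\bm u^p\Big)+o(1)\Big],\qquad
D(\bm h)=\sum_ph_p\|\bm k^p\|_1-\Big\|\sum_ph_p\bm k^p\Big\|_1 .
\]
Here $D(\bm h)\ge0$, with equality when at most one $h_p$ is nonzero. As $a\to\infty$, the sum over $\bm h$ therefore converges to a polynomial in $\lambda$ of the form
\[
G(\bm0,\bm0)+\lambda\Gamma+\mathcal O(\lambda^2)=\lambda\big(\Gamma+\mathcal O(\lambda)\big).
\]
Choosing first $\lambda$ small and then $a$ large brings the trial state arbitrarily close to $\Gamma/\|\Gamma\|$.\done

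\begin{thebibliography}{99}\small
\bibitem{CT} G. Carleo and M. Troyer. Solving the quantum many-body problem with artificial neural networks. \emph{Science} \textbf{355}, 602 (2017).
\bibitem{GD} X. Gao and L.-M. Duan. Efficient representation of quantum many-body states with deep neural networks. \emph{Nat. Commun.} \textbf{8}, 662 (2017).
\bibitem{Wu} Y. Wu, C. Wei, S. Qin, Q. Wen and F. Gao. Quantum restricted Boltzmann machine is universal for quantum computation. arXiv:2005.11970 (2020).
\bibitem{Ah} D. Aharonov, W. van Dam, J. Kempe, Z. Landau, S. Lloyd and O. Regev. Adiabatic quantum computation is equivalent to standard quantum computation. \emph{SIAM J. Comput.} \textbf{37}, 166 (2007).
\bibitem{KKR} J. Kempe, A. Kitaev and O. Regev. The complexity of the local Hamiltonian problem. \emph{SIAM J. Comput.} \textbf{35}, 1070 (2006).
\bibitem{BL} J. D. Biamonte and P. J. Love. Realizable Hamiltonians for universal adiabatic quantum computers. \emph{Phys. Rev. A} \textbf{78}, 012352 (2008).
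\bibitem{Na} D. Nagaj. Universal 2-local Hamiltonian quantum computing. arXiv:1002.0420 (2010).
\bibitem{LT} S. Lloyd and B. M. Terhal. Adiabatic and Hamiltonian computing on a 2D lattice with simple 2-qubit interactions. arXiv:1509.01278 (2015).
\bibitem{KSV} A. Kitaev, A. Shen and M. Vyalyi. \emph{Classical and Quantum Computation} (AMS, 2002).
\bibitem{KR} J. Kempe and O. Regev. 3-local Hamiltonian is QMA-complete. \emph{Quantum Inf. Comput.} \textbf{3}, 258 (2003).
\bibitem{MMC} A. Mizel, M. W. Mitchell and M. L. Cohen. Scaling considerations in ground-state quantum computation. \emph{Phys. Rev. A} \textbf{65}, 022315 (2002).
\bibitem{BC} J. Bausch and E. Crosson. Analysis and limitations of modified circuit-to-Hamiltonian constructions. \emph{Quantum} \textbf{2}, 94 (2018).
\bibitem{CLN} L. Caha, Z. Landau and D. Nagaj. The Feynman-Kitaev computer's clock: bias, gaps, idling and pulse tuning. arXiv:1712.07395 (2017).
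\bibitem{Wi} A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.} \textbf{9}, 1051 (1996).
\bibitem{vdD} L. van den Dries. \emph{Tame Topology and O-minimal Structures} (Cambridge University Press, 1998).
\bibitem{Ba} A. Barenco et al. Elementary gates for quantum computation. \emph{Phys. Rev. A} \textbf{52}, 3457 (1995).
\bibitem{LB} N. Le Roux and Y. Bengio. Representational power of restricted Boltzmann machines and deep belief networks. \emph{Neural Comput.} \textbf{20}, 1631 (2008).
\bibitem{Cl} S. R. Clark. Unifying neural-network quantum states and correlator product states via tensor networks. arXiv:1710.03545 (2017).
\end{thebibliography}

\end{document}
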